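# Limits of Enhanced Consistency under Restricted Eigenvalues and Heavy-Tailed Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

The constrained Dantzig selector replaces the factor $\log p$ in sparse regression by $\log n$ when the nonzero coefficients are large enough. For Gaussian errors, the uniform uncertainty principle and the restricted eigenvalue condition give essentially the same guarantee. We show that with heavy-tailed errors they can lead to different minimax rates. Let $p\ge n$ and $s\log p\le n^{1-\nu}$ for a fixed $\nu>0$. For Student errors with any fixed degrees of freedom, and for every small restricted eigenvalue constant $\kappa$, we construct a design whose minimax squared loss is at least of order $\exp\{c\min(\kappa^{-2},\log n)\}\,s(\log p)/n$. Thus $\kappa=(\log n)^{-1/2}$ already costs a power of $n$, even for signals polynomially stronger than $\{(\log p)/n\}^{1/2}$. For errors with $q>2$ moments, with the condition imposed at the true support and $\kappa$ a small multiple of $(\log n)^{-2}$, the worst-design rate is $\{s(\log p)/n\}^{1-2/q}$ up to powers of $\log n$. Under the uniform uncertainty principle and $\log p\le s\log n$, we find the worst-design loss and number of false signs up to constants, outside a constant-factor window around a critical signal strength. Above that window, neither depends on $p$.

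## 1 Introduction

Estimating $s$ nonzero coefficients among $p$ from $n$ observations typically costs a squared loss of $s(\log p)/n$. When $\log p$ is a power of $n$, this is far from the oracle rate $s/n$. Kong, Zheng and Lv (2016) showed that their constrained Dantzig selector attains $s(\log n)/n$ if the nonzero coefficients are at least of order $(\log p)/(n\log n)^{1/2}$. They proved this enhanced consistency twice: under the uniform uncertainty principle (UUP) of Candès and Tao (2007), and under a version of the restricted eigenvalue condition of Bickel et al. (2009) that involves only the true support. They regarded the two theorems as approximately equivalent, and remarked that normality could be relaxed to light tails. A natural question is how much further the error assumption can be weakened, by any method, under each design condition.

The light-tailed problem is well understood. Raskutti et al. (2011) found the minimax rates without a signal strength assumption. Ndaoud (2019, 2020) showed that, under restricted isometry, the oracle rate becomes attainable at signal strength of order $\{\log(ep/s)/n\}^{1/2}$. With heavy tails, Gaussian rates survive if the entries of the design are bounded, well spread or sub-Gaussian; see Belloni et al. (2014), Sun et al. (2020) and Minsker et al. (2022). For the identity design they do not. There Comminges et al. (2021) obtained the rate $(s/n)^{1-2/q}$ for tails of index $q$, and posed the study of intermediate designs as an open problem. Chen and d'Orsi (2022) showed that poorly spread designs can make low-dimensional regression impossible when no moments are assumed.

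The UUP and the restricted eigenvalue condition both depend on the design only through its Gram matrix, and both admit the identity. One might therefore expect heavy tails to affect them equally. We show that they do not.

We prove three results. First, under restricted eigenvalues the risk of every estimator can grow exponentially in $\kappa^{-2}$, even for a known Student law. Known bounds for Gaussian errors are polynomial in $\kappa^{-1}$. Second, under the support-specific condition of Kong et al. (2016) with $\kappa$ logarithmically small, we find the minimax rate and the signal strength needed to recover most signs, up to powers of $\log n$. For prediction, this condition then gives no polynomial gain over an arbitrary design. Third, when $\log p\le s\log n$, the upper eigenvalue bound in the UUP removes these obstructions, and we obtain matching bounds on the thresholded parameter space. To our knowledge, the separation and these matching bounds are new.

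Section 2 gives the setting and Section 3 the main results. Section 4 works through an example, and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2 Model setting

Consider the linear model
$$y=X\beta_0+\varepsilon,$$
where $X$ is a deterministic $n\times p$ matrix with columns of $L_2$-norm $n^{1/2}$, and the errors are independent and identically distributed. For $q>2$, let $\mathcal P_q$ be the class of centered laws with $E|\varepsilon_1|^q\le1$. Throughout, we fix $\nu\in(0,1)$ and assume
$$s\ge1,\qquad p\ge n,\qquad s\log p\le n^{1-\nu}.$$
Positive constants $c$ and $C$ may change from line to line. They depend only on $\nu$ and on the parameters declared fixed in a statement, and $n$ is assumed to exceed such a constant. The numbers $\kappa\in(0,1]$ and $\lambda>0$ below may depend on $n$.

**Condition 1** (at a set $S$). We have $n^{-1/2}\|Xh\|_2\ge\kappa\|h\|_2$ whenever $\|h_{S^c}\|_1\le\|h_S\|_1$.

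At $S=\mathrm{supp}(\beta_0)$, this implies the inequality in Condition 1 of Kong et al. (2016). We say that Condition 1 holds *uniformly* if the inequality holds for every $|S|\le s$ on the larger cone $\|h_{S^c}\|_1\le3\|h_S\|_1$. The uniform version implies the restricted eigenvalue assumptions of Bickel et al. (2009) for both the Lasso and the Dantzig selector.

**Condition 2.** We have $n^{-1}\|Xh\|_2^2\le2\|h\|_2^2$ for every $s$-sparse $h$.

Let $\delta_s$ be the maximum of $|n^{-1}\|Xh\|_2^2-1|$ over $s$-sparse unit vectors. Let $\theta_{s,2s}$ be the maximum of $n^{-1}|\langle Xh,Xh'\rangle|$ over unit vectors with disjoint supports of sizes at most $s$ and $2s$. The UUP with constant $\vartheta<1$ requires $\delta_s+\theta_{s,2s}\le\vartheta$. It implies Condition 2, and Condition 1 at every $|S|\le s$ with $\kappa=(1-\vartheta)/2$; see Lemma 3.

The thresholded space is $\mathcal B_\lambda=\{\beta:\beta_j=0\text{ or }|\beta_j|\ge\lambda\text{ for each }j\}$. Our parameter set is
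$$\Theta_\lambda=\{\beta\in\mathcal B_\lambda:\ \|\beta\|_0\le s,\ \text{Condition 1 holds at }\mathrm{supp}(\beta)\}.$$
If $\|\beta'\|_1\le\|\beta\|_1$, then $\beta'-\beta$ lies in the cone of Condition 1 at $\mathrm{supp}(\beta)$. Hence
$$n^{-1/2}\|X(\beta'-\beta)\|_2\ge\kappa\|\beta'-\beta\|_2\qquad\text{for all }\beta,\beta'\in\Theta_\lambda.\tag{1}$$

We measure an estimator $\tilde\beta$ by three losses:
$$\|\tilde\beta-\beta_0\|_2^2,\qquad n^{-1}\|X(\tilde\beta-\beta_0)\|_2^2,\qquad \mathrm{FS}(\tilde\beta)=|\{j:\mathrm{sgn}(\tilde\beta_j)\ne\mathrm{sgn}(\beta_{0,j})\}|.$$
For a given design, $R_{\rm est}$, $R_{\rm pred}$ and $R_{\rm sign}$ denote their minimax expectations. The infimum is over all estimators, and the supremum is over $\beta_0\in\Theta_\lambda$ and the stated error laws. All our upper bounds are attained by the least squares estimator $\hat\beta$ over $\Theta_{\lambda/2}$.

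## 3 Main results

### 3.1 Sampling properties under restricted eigenvalues

The first theorem uses the uniform version of Condition 1 and a single smooth error law.

**Theorem 1.** *Let the errors follow a centered Student law with fixed scale and fixed degrees of freedom. There is an absolute constant $\kappa_0>0$ such that, for every $\kappa\le\kappa_0$, some design satisfies Condition 1 uniformly and has the following property. With*
$$\psi=\exp\{c\min(\kappa^{-2},\log n)\}\,\frac{s\log p}{n},$$
*for all $\lambda^2\le c\psi/s$ we have*
$$R_{\rm est}\ge c\psi,\qquad R_{\rm pred}\ge c\psi,\qquad R_{\rm sign}\ge s/2.$$

For Gaussian errors, Theorem 2 of Kong et al. (2016) gives squared loss $O\{\kappa^{-4}s(\log n)/n\}$. Theorem 1 shows that under Student errors even the classical rate $s(\log p)/n$ cannot hold with a constant polynomial in $\kappa^{-1}$.

The design has two blocks of rows. A sparse block, with $O(\log p/\log n)$ nonzero entries per column, controls the $L_1$-norm on the cone. A dense block with only $O(\kappa^2s\log p)$ rows converts this into control of the $L_2$-norm. When $\kappa^{-2}\le\log n$, each sparse signal therefore affects only $O(\kappa^2s\log p)$ observations. A Student observation supplies information that is only logarithmic in its mean, while identifying the support requires information of order $s\log p$.

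The next theorem identifies the exponent under the support-specific condition.

**Theorem 2.** *Fix $q>2$, let the error law range over $\mathcal P_q$, and put $\psi_q=\{s(\log p)/n\}^{1-2/q}$.*

*(a) If $\kappa\le c(\log n)^{-2}$, there is a design such that, for all $\lambda^2\le c\psi_q/(s\log n)$,*
$$R_{\rm est}\ge\frac{c\psi_q}{\log n},\qquad R_{\rm pred}\ge\frac{c\psi_q}{(\log n)^3},\qquad R_{\rm sign}\ge\frac s4.$$

*(b) For every design and all $\kappa$ and $\lambda$,*
$$R_{\rm est}\le C\kappa^{-2}\psi_q,\qquad R_{\rm pred}\le C\psi_q,\qquad R_{\rm sign}\le C\kappa^{-2}\psi_q/\lambda^2.$$

Part (b) follows from a standard truncation argument, and its prediction bound uses no property of the design. The new statement is part (a). For $\kappa=c(\log n)^{-2}$, it shows that recovering all but $o(s)$ signs on the worst design requires
$$\lambda\ \approx\ \Big(\frac{\log p}{n}\Big)^{1/2}\Big(\frac{n}{s\log p}\Big)^{1/q},\tag{2}$$
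and part (b) shows that this suffices, both up to powers of $\log n$.

### 3.2 Compressed sensing properties

We now add Condition 2 and assume $\log p\le s\log n$. Up to constants, this is the range in which Kong et al. (2016) obtain enhanced consistency from weaker signals than they need for sign consistency. Define
$$\lambda_*^2=\{\log p+(n/s)^{2/q}\}/n.$$

**Theorem 3.** *Fix $q>2$, let the error law range over $\mathcal P_q$, and assume $\log p\le s\log n$. Write $t=n^{1/2}\lambda$.*

*(a) Under Condition 2, $R_{\rm est}\le C\kappa^{-4}s\lambda_*^2$. If also $\lambda\ge C\kappa^{-2}\lambda_*$, then*
$$R_{\rm est}\le C(\kappa^{-2}s/n+\kappa^{-2q}t^{2-q}),\qquad R_{\rm sign}\le C\kappa^{-2q}nt^{-q}.$$

*(b) Fix $\vartheta\in(0,1)$ and let $\kappa\le(1-\vartheta)/2$. Some design satisfies the UUP with constant $\vartheta$ and has the following properties. If $\lambda\le c\lambda_*$, then $R_{\rm est}\ge cs\lambda_*^2$ and $R_{\rm sign}\ge cs$. If $\lambda\ge\lambda_*$, then*
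$$R_{\rm est}\ge c(s/n+t^{2-q}),\qquad R_{\rm sign}\ge cnt^{-q},$$
*and every estimator has worst-case probability at most $\exp(-cnt^{-q})$ of recovering all signs.*

For the UUP with fixed $\vartheta$, take $\kappa=(1-\vartheta)/2$. The two parts then match up to constants outside the window $c\lambda_*<\lambda<C\lambda_*$. Above the window, the inverse quadratic bound on false signs of Kong et al. (2016) is replaced by the exact order $nt^{-q}$. The rate $s(\log n)/n$ is attained once
$$\lambda\ge C\lambda_*+n^{-1/2}\{n/(s\log n)\}^{1/(q-2)}.$$

Suppose that $\log p=o(n^{2/q})$ and $n^{2/q}=o(s\log n)$. At this signal strength, every estimator then misses a sign with worst-case probability tending to one. So enhanced consistency is achievable in a range where sign consistency is impossible.

Theorem 3 also locates the cause of Theorem 1. Take a Student law in $\mathcal P_q$, and suppose $(n/s)^{2/(q-2)}\le\log p\le s\log n$. With Condition 2, the risk is $O(\kappa^{-4}s/n)$ for all $\lambda\ge C\kappa^{-2}\{(\log p)/n\}^{1/2}$. Without it, for $\kappa=(\log n)^{-1/2}$, the risk at that signal strength can exceed $cn^{c}s(\log p)/n$.

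## 4 An example

Take $q=10$, $s\asymp n^{1/2}$, $\log p\asymp n^{1/14}$ and $\kappa=c(\log n)^{-2}$. Let $\lambda=(\log p)/(n\log n)^{1/2}$, the order of signal strength used by Kong et al. (2016). Theorems 2 and 3 give the following worst-design risks, up to powers of $\log n$.

| Assumptions | $R_{\rm est}$ | $R_{\rm sign}$ |
|---|---|---|
| Conditions 1 and 2, or the UUP | $n^{-1/2}$ | $n^{2/7}$ |
| Condition 1 alone | $n^{-12/35}$ | $n^{1/2}$ |

The first row has the oracle rate. In the second, the loss exceeds even $s(\log p)/n\asymp n^{-3/7}$, and the number of false signs is proportional to $s$. Multiplying $\lambda$ by any fixed power of $\log n$ changes neither row.

## 5 Discussion

With heavy-tailed errors, upper sparse eigenvalues affect what any estimator can achieve. Our polynomial separation requires $\kappa$ to tend to zero logarithmically. For fixed $\kappa$ we prove only a factor exponential in $\kappa^{-2}$, and we do not know whether that order is sharp. The exact exponent in Theorem 2 concerns the support-specific condition, and we have not determined it for the uniform version.

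Under Condition 1 alone, the signal strength (2) is necessary up to logarithms for the $\log n$ rate, but we have not shown that it suffices. Finally, the estimator $\hat\beta$ serves to establish sharpness, and we make no claim that it can be computed efficiently.

## Appendix: Proofs of main results

Write $A=n^{-1/2}X$, $b=n^{1/2}\beta_0$, $\hat b=n^{1/2}\hat\beta$ and $t=n^{1/2}\lambda$. Then $y=Ab+\varepsilon$, the columns of $A$ are unit vectors, and both squared losses are multiplied by $n$. Let $\|v\|_{(\ell)}$ be the $L_2$-norm of the $\ell$ entries of $v$ that are largest in magnitude.

We use two published results.

- **Sign matrices** (Baraniuk et al., 2008, Theorem 5.2). For each $\delta\in(0,1)$ there is $c_\delta>0$ such that, if $1\le\ell\le c_\delta k/\log p$, some $k\times p$ matrix $G$ with entries $\pm k^{-1/2}$ satisfies $|\|Gh\|_2^2-1|\le\delta$ for all $\ell$-sparse unit vectors $h$.
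- **The Fuk–Nagaev inequality** (Nagaev, 1979, Corollary 1.8). For independent centered $Z_i$ and $u>0$, with constants depending only on $q$,
$$\mathrm{pr}\Big(\Big|\sum_iZ_i\Big|>u\Big)\le Cu^{-q}\sum_iE|Z_i|^q+2\exp\Big(-cu^2\Big/\sum_iEZ_i^2\Big).$$

As in Chen and d'Orsi (2022), we hide sparse mean vectors in noise that is insensitive to shifts, and we borrow their use of a two-sided geometric law. For $\rho\le1/2$, let $F_{\rho,\tau}$ give mass proportional to $\rho^{|j|}$ to the point $j\tau$, for $j\in\mathbb Z$. Its $q$th absolute moment is at most $C\rho\tau^q$. Hence it lies in $\mathcal P_q$ when $\rho\tau^q=c_q$, for a small constant $c_q\le1$. A shift by $\tau$ changes each point mass by a factor $\rho$ or $\rho^{-1}$.

### Two lemmas for the lower bounds

The first lemma stacks matrices that act at different scales of sparsity, an idea used for Euclidean sections by Guruswami et al. (2010).

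**Lemma 1.** *Let $U$ have $p$ unit columns and at most $n/2$ rows, and let $1\le k\le n/2$. There is a $k\times p$ matrix $G$ with entries $\pm k^{-1/2}$ such that the $n\times p$ matrix*
$$A=2^{-1/2}\begin{pmatrix}U\\G\\0\end{pmatrix}$$
*has the following property, with $C_0$ an absolute constant. If $\phi>0$ and*
$$\|Uh\|_2\ge\phi s^{-1/2}\|h\|_1,\tag{3}$$
*then $\|h\|_2\le C_0\{1+\phi^{-1}(s\log p/k)^{1/2}\}\|Ah\|_2$.*

*Proof.* Put $\ell=\lfloor c_{1/2}k/\log p\rfloor$. If $\ell\ge1$, take the sign matrix above with $\delta=1/2$. Split $h$ into blocks $h_0,h_1,\ldots$ of $\ell$ entries in decreasing order of magnitude. Then $\sum_{i\ge1}\|h_i\|_2\le\ell^{-1/2}\|h\|_1$, and
$$\|h_0\|_2\le\sqrt2\|Gh_0\|_2\le\sqrt2\|Gh\|_2+(3/\ell)^{1/2}\|h\|_1.$$
It follows that $\|h\|_2\le\sqrt2\|Gh\|_2+C(\log p/k)^{1/2}\|h\|_1$ with $C$ absolute. If $\ell=0$, this bound holds for any $G$, because $\|h\|_2\le\|h\|_1$. Now apply (3). ∎

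Our priors have a common form. Take $s$ disjoint groups of $M\ge2$ columns, and draw $J_l$ uniformly from group $l$, independently over $l$. Set $b=a\sum_l\omega_le_{J_l}$, where $a>0$ and the $\omega_l$ are either all equal to one or independent fair signs. Let $\pi$ be the least value of $s^{-1}\sum_l\mathrm{pr}(\hat J_l\ne J_l)$ over all guesses $\hat J(y)$.

**Lemma 2.** *Under this prior, every estimator $\tilde b$ satisfies*
$$E\,\mathrm{FS}(\tilde b)\ge\pi s,\qquad E\|\tilde b-b\|_2^2\ge\pi sa^2/2.$$
*If $A$ is as in Lemma 1 and (3) holds for all differences of possible values of $b$, then $E\|A(\tilde b-b)\|_2^2\ge\phi^2\pi^2sa^2/2$. Moreover, with $I$ denoting mutual information,*
$$\pi\ge1-\frac{s^{-1}I(b;y)+\log2}{\log M}.\tag{4}$$

*Proof.* Let $\hat J_l$ maximize $|\tilde b_j|$ in group $l$. If $\hat J_l\ne J_l$, these two coordinates contain a false sign and contribute squared error at least $a^2/2$.

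For prediction, let $b'$ be the possible value of $b$ that minimizes $\|A(\tilde b-b')\|_2$. If it selects the wrong column in $D$ groups, then
$$\|A(\tilde b-b)\|_2\ge\tfrac12\|A(b'-b)\|_2\ge\phi aD(2s)^{-1/2},$$
and $ED^2\ge\pi^2s^2$.

Finally, Fano's inequality in each group gives
$$s\log M-I(b;y)\le H(J\mid y)\le s\log2+\pi s\log M.\qquad∎$$

### Proof of Theorem 1

**(1) The sparse block.** This step is the expander argument of Berinde et al. (2008); see de Castro (2014) for its use in regression. Put
$$d=\lceil80\log p/(\nu\log n)\rceil,\qquad N=\lfloor n/(2d)\rfloor.$$
Take $d$ cells of $N$ rows. Form a zero-one matrix $\Phi$ by letting each column select one row in each cell, uniformly and independently. The number of *collisions* of a set $T$ of columns is $d|T|$ minus the number of rows that it meets.

Suppose $|T|=\ell\le2s$, and expose its $d\ell$ selections in order. Each repeats an earlier row with conditional probability at most $2s/N\le n^{-\nu}$. The probability of more than $d\ell/20$ collisions is therefore at most
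$$2^{d\ell}n^{-\nu d\ell/20}\le n^{-\nu d\ell/40}\le p^{-2\ell}.$$
By a union bound, we can fix $\Phi$ so that every $T$ with $|T|\le2s$ has at most $d|T|/20$ collisions.

Let $\|h_{S^c}\|_1\le3\|h_S\|_1$ for some $|S|\le s$. Order the columns by decreasing $|h_j|$, and split them into blocks $T_0,T_1,\ldots$ of size $s$. Then $\|h\|_1\le4\|h_{T_0}\|_1$. Let $Q$ be the set of rows met by $T_0$. In each row of $Q$, call all nonzero entries after the first *secondary*, and give an entry in column $j$ the weight $|h_j|$.

For each $\ell\le s$, the first $\ell$ columns contain at most $d\ell/20$ secondary entries. By summation by parts, those in $T_0$ have total weight at most $d\|h_{T_0}\|_1/20$. For $i\ge1$, the collision bound for $T_0\cup T_i$ shows that $T_i$ contains at most $sd/10$ secondary entries. Each has weight at most $\|h_{T_{i-1}}\|_1/s$. Hence
$$\|(\Phi h)_Q\|_1\ge d\|h_{T_0}\|_1-\frac{2d}{20}\|h_{T_0}\|_1-\frac d{10}\|h\|_1\ge\frac d2\|h_{T_0}\|_1\ge\frac d8\|h\|_1.$$
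Since $|Q|\le sd$, the matrix $U=d^{-1/2}\Phi$ satisfies (3) on all these cones with $\phi=1/8$.

**(2) Restricted eigenvalues.** For $1\le L\le\log n$, apply Lemma 1 with $k=\lfloor s(\log p)/L\rfloor\ge1$. The resulting design satisfies Condition 1 uniformly with constant $\kappa_0L^{-1/2}$, for an absolute $\kappa_0\in(0,1]$. We choose
$$L=\min\{(\kappa_0/\kappa)^2,\log n\}.$$
For every $s$-sparse $b$, the vector $Ab$ has at most $sd+k\le K$ nonzero entries. Here $K=C_1s(\log p)/L$, and $C_1$ depends only on $\nu$.

**(3) Information.** Write the error density as $f(x)\propto(v+x^2)^{-(r+1)/2}$, with $v,r>0$ fixed. By symmetry, the Kullback–Leibler divergence of its shift by $u$ from $f$ equals
$$\frac{r+1}{4}E\log\frac{\{v+(\varepsilon_1+u)^2\}\{v+(\varepsilon_1-u)^2\}}{(v+\varepsilon_1^2)^2}.$$
The numerator is at most $(v+\varepsilon_1^2+u^2)^2$. So the divergence is at most $\tfrac{r+1}2\log(1+u^2/v)\le C_2\log(1+u^2)$.

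Use the prior with fair signs and $M=\lfloor p/s\rfloor$. Then $\log M\ge(\nu/2)\log p$ and $E\|Ab\|_2^2=sa^2$. Mutual information is at most the mean divergence from the law of pure noise. Concavity of the logarithm thus gives
$$I(b;y)\le C_2E\sum_i\log\{1+(Ab)_i^2\}\le C_2K\log(1+sa^2/K).$$
Set $a^2=(K/s)(e^{2\gamma L}-1)$, where $\gamma=\nu/(16C_1C_2)$. Then $I(b;y)\le(s/4)\log M$, and (4) gives $\pi\ge1/2$.

Since $e^{2x}-1\ge2xe^x$ for $x\ge0$, we have $a^2\ge ce^{\gamma L}\log p$. Also $L\ge\kappa_0^2\min(\kappa^{-2},\log n)$. The prior lies in the parameter set whenever $t\le a$. Its values all have the same $L_1$-norm, so their differences satisfy (3). Lemma 2 completes the proof. ∎

### Proof of Theorem 2

**(1) The design.** Put $d=\lfloor\log p/\log n\rfloor\ge1$ and $N=\lfloor n/(4sd)\rfloor$. Choose a maximal set of words in $\{1,\ldots,N\}^d$ with pairwise Hamming distances greater than $d/\log N$. A Hamming ball of that radius has at most $2^dN^{d/\log N}=(2e)^d$ points. The number $M$ of words therefore satisfies
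$$\{N/(2e)\}^d\le M\le N^d.$$

Take $s$ disjoint slabs of rows, each made of $d$ cells of $N$ rows. Group $l$ has one column for each word. This column equals $d^{-1/2}$ at the $d$ rows of slab $l$ named by the word, and zero elsewhere. The groups use $sM\le n^d\le p$ columns. Set all remaining columns equal to the unit vector of one extra row. This defines $U$.

Distinct columns in a group have inner product in $[0,1-1/\log n]$. They are orthogonal to all columns outside that group.

**(2) Restricted eigenvalues.** Let $S$ contain one column from each group, and suppose $\|h_{S^c}\|_1\le\|h_S\|_1$. The vector $w=\sum_{j\in S}\mathrm{sgn}(h_j)U_j$ has norm at most $s^{1/2}$, and
$$\langle w,Uh\rangle\ge\|h_S\|_1-\Big(1-\frac1{\log n}\Big)\|h_{S^c}\|_1\ge\frac{\|h\|_1}{2\log n}.$$
Thus (3) holds with $\phi=1/(2\log n)$. Apply Lemma 1 with $k=\lfloor sd/\log(s+1)\rfloor\ge1$. Since $s(\log p)/k\le4(\log n)^2$, Condition 1 holds at every such $S$ with constant $c(\log n)^{-2}$.

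**(3) The lower bound.** Use the errors $F_{\rho,\tau}$ with $\rho=2e^7/N$ and $\rho\tau^q=c_q$. Use the prior with positive signs and $a=(2d)^{1/2}\tau$. In each slab, the signal shifts exactly $d$ observations by $\tau$. Each entry of $Gb$ has at most $s+1$ possible values. So $Gb$ has at most $(s+1)^k\le e^{sd}$ possible values.

Fix a guess $\hat J$, a possible value $g$ of $Gb$, and a set $T$ of at least $s/2$ groups. Let $\hat J^g$ be the guess computed from the data with $Gb$ replaced by $g$. Condition on $(J_l)_{l\notin T}$ and on the errors outside the slabs in $T$. Then $\hat J^g$ depends only on the responses in those slabs. For every value of $J_T$, their law is at most $\rho^{-d|T|}$ times the law of pure noise. Averaging over $J_T$ gives
$$\mathrm{pr}(\hat J^g_T=J_T)\le(\rho^{-d}/M)^{|T|}\le e^{-6d|T|}\le e^{-3sd}.$$

Now sum over $g$ and $T$. The probability that $\hat J$ is correct in at least $s/2$ groups is at most $2^se^{-2sd}\le1/2$. Hence $\pi\ge1/4$. Also
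$$sa^2/n\ge c(sd/n)^{1-2/q}\ge c\psi_q/\log n.$$
As before, the prior lies in the parameter set when $t\le a$, and differences of its values satisfy (3). Lemma 2 proves part (a).

**(4) The upper bound.** The error $h=\hat b-b$ is $2s$-sparse and satisfies $\|Ah\|_2^2\le2\langle\varepsilon,Ah\rangle$. Take a $1/2$-net of the unit sphere in the span of each set of $2s$ columns, and let $V$ be the union of these nets. We may arrange $|V|\le(5p)^{2s}$, and
$$\|Ah\|_2\le4\max_{w\in V}|\langle w,\varepsilon\rangle|.$$

Split each error according to whether its magnitude exceeds $\tau=\{n/(s\log p)\}^{1/q}$, and center both parts. By Hoeffding's inequality, the bounded part contributes at most $C\tau^2s\log p$ to the expected squared maximum. The other part has expected squared norm at most $n\tau^{2-q}=\tau^2s\log p$. Therefore $E\|Ah\|_2^2\le Cn\psi_q$.

Inequality (1) gives the estimation bound. Each false sign has $|h_j|\ge t/2$, which gives the sign bound. ∎

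### Proof of Theorem 3

The next lemma is a standard argument; compare Cai and Zhang (2013).

**Lemma 3.** *The UUP with constant $\vartheta$ implies Condition 2, and Condition 1 at every $|S|\le s$ with $\kappa=(1-\vartheta)/2$.*

*Proof.* Condition 2 follows from $\delta_s<1$. For $h$ in the cone, let $T$ index its $s$ largest entries in magnitude, and put $x=\|h_T\|_2$. Then $\|h_{T^c}\|_\infty\le s^{-1/2}x$ and $\|h_{T^c}\|_1\le s^{1/2}x$. These bounds give $\|h\|_2\le\sqrt2x$ and
$$|\langle Ah_T,Ah_{T^c}\rangle|\le x\,\|(A^TAh_T)_{T^c}\|_{(s)}\le\theta_{s,2s}x^2.$$
Hence $\sqrt2x\|Ah\|_2\ge\langle Ah_T,Ah\rangle\ge(1-\vartheta)x^2$. ∎

The main step is that Condition 2 allows only few columns to concentrate on few rows. The counting adapts the pigeonhole argument of Nelson and Nguyễn (2013) on the sparsity of restricted isometries. Put $t_*=n^{1/2}\lambda_*$.

**Lemma 4.** *Assume $\log p\le s\log n$. Let $B$ have $n$ rows and at most $p$ columns, with $\|Bh\|_2^2\le2\|h\|_2^2$ for all $s$-sparse $h$. For errors in $\mathcal P_q$ and $z\ge Ct_*$,*
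$$E\|(|B^T\varepsilon|-z)_+\|_{(s)}^2\le Cnz^{2-q},$$
*where absolute values and positive parts are taken entrywise.*

*Proof.* The quantity inside the expectation is convex in $\varepsilon$. Replacing $\varepsilon$ by $\varepsilon-\varepsilon'$, with $\varepsilon'$ an independent copy, can only increase its mean. After rescaling by two, we may assume that the errors are symmetric.

By duality,
$$\|B^Tw\|_{(s)}\le\sqrt2\qquad\text{for every unit vector }w.\tag{5}$$
Write $B=B'+B''$, where $B'$ keeps the $s$ entries of largest magnitude in each row. By (5), the rows of $B'$ have norm at most $\sqrt2$, and the entries of $B''$ are bounded by $(2/s)^{1/2}$. In particular, $\sum_{i,j}|B'_{ij}|^q\le Cn$. For $u\ge Ct_*$, the Fuk–Nagaev inequality gives
$$\sum_j\mathrm{pr}(|\langle B'_j,\varepsilon\rangle|>u)\le Cnu^{-q}+2pe^{-cu^2}\le Cnu^{-q}.\tag{6}$$

Define the *level* of column $j$ as the largest $\ell\in\{1,\ldots,s\}$ with $\|B''_j\|_{(\ell)}\le3s^{-1/2}$. We claim that at most $n^{5\ell}$ columns have level $\ell$. For $\ell=s$, this follows from $p\le n^s$. For $\ell<s$, take a $1/2$-net of the unit sphere on each set of $\ell+1$ coordinates, using at most $(5n)^{\ell+1}$ points in all. A column of level $\ell$ has $\|B_j\|_{(\ell+1)}>3s^{-1/2}$. It therefore has $\langle w,B_j\rangle>\tfrac32s^{-1/2}$ for some net point $w$. By (5), each $w$ accounts for fewer than $s$ columns. Since $s(5n)^{\ell+1}\le n^{5\ell}$, the claim follows.

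Fix a constant $\gamma\le1/12$ so small that $D=(q-2)/(12\gamma)\ge q+5q/\nu$. For $u\ge Ct_*$, we have $\gamma u\ge t_*\ge n^{\nu/q}\ge e$. Consider the event
$$\mathcal E=\{\|\varepsilon\|_{(s)}\le\gamma us^{1/2}\}.$$
Since $s^{-1/2}\|\varepsilon\|_{(s)}\le s^{-1/q}\|\varepsilon\|_q$, Markov's inequality gives $\mathrm{pr}(\mathcal E^c)\le(n/s)(\gamma u)^{-q}$.

Take a column $j$ of level $\ell$. Let $v$ be $B''_j$ with its $\ell$ largest entries set to zero. Then $\|v\|_\infty\le3(s\ell)^{-1/2}$ and $\|v\|_2^2\le2$. Put $\tau=\gamma u(s/\ell)^{1/2}$ and $\bar\varepsilon_i=\varepsilon_i1\{|\varepsilon_i|\le\tau\}$. On $\mathcal E$, fewer than $\ell$ errors exceed $\tau$ in magnitude. Applying the Cauchy–Schwarz inequality on two sets of at most $\ell$ coordinates gives, on $\mathcal E$,
$$|\langle B''_j,\varepsilon\rangle-\langle v,\bar\varepsilon\rangle|\le6\gamma u\le u/2.$$

The function $(\log x)/x$ decreases for $x\ge e$. So for $|x|\le(q-2)(\log\tau)/\tau$, we have $e^{|x\bar\varepsilon_i|}\le\max(e,|\bar\varepsilon_i|)^{q-2}$. By symmetry, for such $x$,
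$$Ee^{x\bar\varepsilon_i}\le1+x^2E(\bar\varepsilon_i^2e^{|x\bar\varepsilon_i|})\le e^{C_3x^2}.$$
Chernoff's bound with parameter $\min\{u/(8C_3),\,(q-2)(s\ell)^{1/2}(\log\tau)/(3\tau)\}$ now yields
$$\mathrm{pr}(|\langle v,\bar\varepsilon\rangle|>u/2)\le2e^{-cu^2}+2(\gamma u)^{-D\ell}.$$
Our choice of $D$ gives $n^{5\ell}(\gamma u)^{-D\ell}\le(\gamma u)^{-q\ell}$. Summing over columns and levels, and adding $\mathrm{pr}(\mathcal E^c)$, we obtain
$$\mathrm{pr}(\|B''^T\varepsilon\|_\infty>u)\le C(n/s)u^{-q}.\tag{7}$$

Finally,
$$\|(|B^T\varepsilon|-z)_+\|_{(s)}^2\le2\sum_j(|\langle B'_j,\varepsilon\rangle|-z/2)_+^2+2s(\|B''^T\varepsilon\|_\infty-z/2)_+^2.$$
Integrating (6) and (7) over $u\ge z/2$ proves the lemma. ∎

**(1) Upper bound for all signal strengths.** The least squares inequality and (1) give
$$\kappa^2\|\hat b-b\|_2\le2\sqrt2\|A^T\varepsilon\|_{(s)}.$$
Since $nt_*^{-q}\le s$, Lemma 4 with $z=Ct_*$ gives $E\|A^T\varepsilon\|_{(s)}^2\le Cst_*^2$. This proves the first claim.

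**(2) Upper bound for strong signals.** Let $S=\mathrm{supp}(b)$, and let $b^o$ be the least squares estimator on $S$. Put $\xi=A^T(y-Ab^o)$, so that $\xi_S=0$. Define
$$\eta=\|(|\xi|-\kappa^2t/16)_+\|_{(s)},\qquad\zeta=\|(|b^o-b|-t/2)_+\|_2.$$
Let $P$ be the projection onto the span of $A_S$. Apply Lemma 4 to $(I-P)A$ and to $\kappa A_S(A_S^TA_S)^{-1}$, the latter of which has operator norm at most one. For $t\ge C\kappa^{-2}t_*$, this gives
$$E\eta^2\le C\kappa^{4-2q}nt^{2-q},\qquad E\zeta^2\le C\kappa^{-q}nt^{2-q}.$$

For $j\in S$, set $b'_j=\mathrm{sgn}(b_j)\max\{\mathrm{sgn}(b_j)b^o_j,\,t/2\}$, and set $b'_j=0$ elsewhere. Then $b'$ has the signs of $b$, is feasible for the least squares problem, and satisfies $\|b'-b^o\|_2\le\zeta$. Put $h=\hat b-b'$. Comparing residual sums of squares gives $\|A(\hat b-b^o)\|_2^2\le2\langle\xi,h\rangle+2\zeta^2$. By (1) and Condition 2,
$$\kappa^2\|h\|_2^2\le\|Ah\|_2^2\le4\langle\xi,h\rangle+8\zeta^2.$$

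Only false positives contribute to $\langle\xi,h\rangle$. There are at most $s$ of them, and each has $|h_j|\ge t/2$. Thus $\langle\xi,h\rangle\le\eta\|h\|_2+\kappa^2\|h\|_2^2/8$. It follows that
$$E\|h\|_2^2\le C(\kappa^{-4}E\eta^2+\kappa^{-2}E\zeta^2)\le C\kappa^{-2q}nt^{2-q}.$$
We also have $\mathrm{FS}(\hat b)\le4\|h\|_2^2/t^2$ and $\|\hat b-b\|_2\le\|h\|_2+\zeta+\|b^o-b\|_2$. Since $E\|b^o-b\|_2^2\le s/\kappa^2$, part (a) follows.

**(3) Lower bounds.** Let $A$ be block diagonal. Its first block is the identity of order $\lfloor n/2\rfloor$. Its second is a sign matrix with restricted isometry constant at most $\vartheta/2$ at sparsity $3s$. By polarization, $\delta_s+\theta_{s,2s}\le2\delta_{3s}\le\vartheta$. By Lemma 3, $\Theta_\lambda$ contains every $s$-sparse vector in $\mathcal B_\lambda$.

First take Gaussian errors in $\mathcal P_q$ with constant variance $\sigma^2$. Use the prior with fair signs and $M=\lfloor p/s\rfloor$. Then $I(b;y)\le sa^2/(2\sigma^2)$, so (4) gives $\pi\ge1/2$ for $a^2=c\log p$. Separately, let each of the first $s$ coefficients equal $t$ or $t+\sigma$, with all others zero. These $s$ independent two-point problems give $R_{\rm est}\ge cs/n$ for every $t$.

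Next take groups of size $M=\lfloor n/(4s)\rfloor$ inside the identity block, positive signs, and any $a\ge(n/s)^{1/q}$. Use the errors $F_{\rho,a}$ with $\rho=c_qa^{-q}$, so that $\rho M\le1$. Within a group, the posterior weight of column $j$ is proportional to $\rho^{-1}$ if $y_j\ge a$, and to $\rho$ otherwise. With probability at least $c\rho M$, the true column and some other column both have $y_j\ge a$. The largest posterior probability is then at most $1/2$. Hence
$$\pi s\ge cna^{-q}.$$
The groups are independent, so the probability of identifying all of them is at most $(1-\pi)^s\le\exp(-cna^{-q})$.

If $t\ge t_*$, take $a=t$ in this last construction and apply Lemma 2. If $t\le ct_*$, use whichever of the two constructions has the larger amplitude, $(c\log p)^{1/2}$ or $(n/s)^{1/q}$. That amplitude is of order $t_*$ and is at least $t$, and the corresponding $\pi$ is bounded below. Lemma 2 completes the proof of part (b). ∎
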